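\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ver}{ver}

\begin{document}
\title[Adversarial bandits of few linear parameters]{Adversarial continuum armed
bandit problem of few linear parameters on convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuum armed bandit problem on a convex body in $\R^d$ with rewards
$r_t(x)=g_t(Ax)$. The $k\times d$ matrix $A$ is unknown, and an adversary picks the
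functions $g_t$, which have H\"older smoothness $s$. Put
$D=\max\{k,\frac{d+k}{2}-1\}$. For $0<s\le2$ we prove that regret
$\tilde O(n^{\frac{D+s}{D+2s}})$ is attainable on every convex body, and that this
rate is optimal on every body with a $C^2$ boundary. On the Euclidean ball both
statements hold for all $s>0$. Thus having few linear parameters always removes about
half of the dimensions, and on a smooth body it never removes more. The lower bound
persists when every $g_t$ satisfies the conditioning assumption under which Tyagi,
Stich and G\"artner obtained an exponent free of $d$ for stochastic rewards. This
answers their question about the adversarial version of the problem.
\end{abstract}
\maketitle

\section{Introduction}
A continuum armed bandit problem is a game of $n$ rounds on a compact set
$K\subset\R^d$. In round $t$ the player selects $x_t\in K$ and sees a noisy value of
an unknown reward function $r_t$ at that point only. The regret is the amount by which
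the player's total reward falls short of that of the best single point. If nothing is
known about the rewards except their smoothness $s$, the optimal regret is
$n^{\frac{d+s}{d+2s}}$ up to logarithmic factors \cite{Kle,BSY,LWS}. It is therefore
convenient to say that a problem has \emph{effective dimension} $D$ when its optimal
regret is $n^{\frac{D+s}{D+2s}}$ up to such factors, and to judge a structural
assumption by how far it lowers this number.

\subsection*{Reward functions of few parameters}
Tyagi and G\"artner \cite{TG} considered rewards on the cube that depend on $k$
unknown coordinates. For $s\le1$ they showed that the effective dimension is $k$, both
for stochastic and for adversarial rewards. Tyagi, Stich and G\"artner \cite{TSG}
replaced the coordinates by $k$ unknown linear forms, so that $r(x)=g(Ax)$, and took
$K$ to be a Euclidean ball. They assumed that the mean reward is a fixed $C^2$
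function and that
\begin{equation}\label{eq:alpha}
\sigma_k(H^r)\ge\alpha>0,\qquad
H^r=\int_{\mathbb S^{d-1}}\nabla r(x)\nabla r(x)^T\,dx ,
\end{equation}
where $\sigma_k$ is the $k$th singular value and the measure is normalized. Their
algorithm estimates the row space of $A$ and then plays inside the estimate. For
$k\ge3$ its regret is $\tilde O(n^{\frac{k+1}{k+2}})$ times a polynomial in $d$ and
$1/\alpha$. Djolonga, Krause and Cevher \cite{DKC} found a similar scheme for
kernel classes.

The paper \cite{TSG} asks what happens when an adversary chooses the functions $g_t$.
It also asks for algorithms that need neither the horizon nor a recovery phase. An
initial recovery phase cannot work against an adversary, because the early rewards
may say nothing about $A$. To our knowledge, the best available bound for general
$g_t$ has been the one that ignores the structure, with effective dimension $d$.

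\subsection*{Other related work}
Lattimore \cite{Lat} solved the adversarial problem for $k=1$ and concave $g_t$, with
regret $\tilde O(d\sqrt n)$. Rajaraman, Han, Jiao and Ramchandran \cite{RHJR} studied
a fixed known link on the ball, again with $k=1$. Recent results on unknown links
concern randomly drawn contexts \cite{MC,DBG} or monotone links \cite{MI}. In
approximation theory, Fornasier, Schnass and Vyb\'iral \cite{FSV} observed that a ridge
function can hide in a cap of the ball. Mayer, Ullrich and Vyb\'iral \cite{MUV} turned
this into a lower bound of order $n^{-2s/(d-1)}$ for recovery from $n$ samples. Our
lower bound extends their construction to $k$ forms and to other bodies. The number
$(d-1)/2$ is also the exponent in the theorem of Dudley and of Bronshtein and Ivanov
on approximation by polytopes \cite{Dud,BI}.

\subsection*{Our contributions}
We show that the effective dimension of the adversarial problem is
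\begin{equation}\label{eq:D}
D=\max\Big\{k,\ \frac{d+k}{2}-1\Big\}.
\end{equation}
The main result is the upper bound. For $s\le2$, which includes the class of
\cite{TSG}, it holds on every convex body, with a constant that does not depend on the
body. The player needs no condition like \eqref{eq:alpha}, no knowledge of $n$ and no
recovery phase. The matching lower bound holds on every body with a $C^2$ boundary,
and on the ball it survives even if \eqref{eq:alpha} is imposed in every round. We
also characterize the bodies on which the problem is tractable in $d$. The general
upper bound concerns regret only: the strategy that attains it is not computationally
efficient.

\subsection*{Organization of the paper}
Section \ref{sec:setup} defines the model. Section \ref{sec:idea} explains the
approach and states the results, and Section \ref{sec:analysis} proves them.
Section \ref{sec:conc} lists what remains open. The appendix contains the proofs of
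three geometric lemmas and the argument for $s>2$.

\section{Problem Setup}\label{sec:setup}
Write $|\cdot|$ for the Euclidean norm and $B_d$ for its unit ball. The player knows a
convex body $K\subset B_d$, an integer $1\le k\le d$ and a number $s>0$. Let $\G_s$ be
the set of functions $g:B_k\to[-1,1]$ such that for every $u\in B_k$ there is a
polynomial $p_u$ of degree less than $s$ with
\[
|g(v)-p_u(v)|\le|v-u|^s\qquad(v\in B_k).
\]
This set is convex, and $\G_2$ contains the class of \cite{TSG} after rescaling. Since
$|p_u|\le1+2^s$ on $B_k$, the coefficients of $p_u$ are bounded in terms of $k$ and
$s$. Hence all $g\in\G_s$ are H\"older continuous with exponent $\min\{s,1\}$ and a
common constant.

A reward is \emph{admissible} if it has the form $r(x)=g(Ax)$ with $g\in\G_s$,
$A\in\R^{k\times d}$ and $AA^T=I$. If $s\le2$, then for each $x\in K$ there is a
\emph{slope} $\xi$ in the row space $\row A$ such that
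\begin{equation}\label{eq:taylor}
|r(y)-r(x)-\ip{\xi}{y-x}|\le|A(y-x)|^s\qquad(y\in K).
\end{equation}
Slopes are bounded in terms of $k$ and $s$, and $\xi=0$ when $s\le1$.

Before the game the adversary fixes $A$ and $g_1,\dots,g_n\in\G_s$. In round $t$ the
player picks $x_t\in K$ and observes $y_t=r_t(x_t)+\eta_t$, where $r_t(x)=g_t(Ax)$
and the $\eta_t$ are independent standard Gaussians.

\medskip\noindent\textbf{Regret after $n$ rounds.} The minimax regret is
\[
R^*(K,n)=\inf_{\text{player}}\ \sup_{A,g_1,\dots,g_n}\
\Big(\max_{x\in K}\sum_{t=1}^nr_t(x)-\E\sum_{t=1}^nr_t(x_t)\Big).
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$
and $s$ and may change from line to line. The symbol $\asymp$ means equality up to
such constants. Throughout, $h\in(0,\frac12]$ is a resolution parameter and
$\Lambda=\log(1/h)$.

\section{Main idea and Results}\label{sec:idea}
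The smallest feature that matters at accuracy $h^s$ is a bump supported on a
\emph{slab} $\{y:|A(y-x^*)|\le h\}$. Suppose that $K=B_d$ and that $x^*$ is a unit
vector in $\row A$. The slab meets the sphere in a plate of width $h$ in $k-1$
directions and of width $\sqrt h$ in the other $d-k$. Its area is
$h^{(d+k)/2-1}$. A slab through the middle of $K$ has volume $h^k$. These two cases
give \eqref{eq:D}.

For $s\le1$ it is enough to find a point of the optimal slab. For $s>1$ it is not,
since the reward may vary by $h\gg h^s$ across the slab. No fixed discretization
repairs this: accuracy $h^2$ on the ball takes $h^{-(d-1)}$ points even for linear
rewards. The player has to locate a thin layer inside the slab, and so has to learn
something about $A$, although $A$ need not be identifiable. We proceed in two steps.

\begin{enumerate}
\item \textbf{STEP 1} (Detection.) Suppose that the player has a forecast $\bar r$ and
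a distribution over rewards whose maxima exceed that of $\bar r$. We find a point at
which roughly an $h^D$ fraction of these rewards contradict the forecast, by a margin
proportional to the cost of playing there.

\item \textbf{STEP 2} (Regret.) Such a point gives a bound on the information ratio of
Russo and Van Roy \cite{RV}. Minimax duality turns this into an adversarial regret
bound, as in \cite{BDKP}. Following \cite{Lat}, we measure information about the
matrix together with the optimal point.
\end{enumerate}

The new work is in the first step, whose precise form is as follows.

\begin{proposition}\label{prop:detect}
Assume $s\le2$ or $K=B_d$. There are $\eps_0,c>0$, depending only on $d$ and $s$, with
the following property. Let $r$ be a random admissible reward with finitely many
outcomes, and let $\bar r$ be a fixed convex combination of admissible rewards. Let
$m\in\R$ and $\ell\ge4h^s/\eps_0$, and put $F=m-r$ and $W=m-\bar r$. Suppose that
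\[
0\le\min_KF\le\ell\quad\text{for every outcome},\qquad \min_KW\ge2\ell .
\]
Then some $x\in K$ satisfies
$\Prob\big(|F(x)-W(x)|>\eps_0W(x)\big)\ge c\,h^D/\Lambda$.
\end{proposition}

To prove it for $s\le2$, we fix one outcome $F$ and halve the thickness of its optimal
layer repeatedly. If a second outcome $F'$ agrees with $F$ on the current layer, then
the matrix $A'$ of $F'$ describes the boundary of $K$ well enough to sample from the
next layer. Averaging over $F'$ restores the sampling density at each stage, so no loss
accumulates. At no point does $A'$ have to be close to $A$.

\subsection*{Main results}
\begin{theorem}\label{thm:upper}
Let $0<s\le2$ and let $K\subset B_d$ be any convex body, or let $s>0$ and $K=B_d$.
Then for all $n\ge2$,
\[
R^*(K,n)\le C\,n^{\frac{D+s}{D+2s}}(\log n)^{\frac{3s}{D+2s}} .
\]
One strategy achieves this for all $n$ simultaneously.
\end{theorem}

Call $K$ \emph{curved} if there are $\varrho<\infty$ and a set
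$\Gamma\subset\partial K$ of positive surface area such that
\begin{equation}\label{eq:curved}
|y-x|^2\le2\varrho\,\ip{\nu(x)}{x-y}\qquad(x\in\Gamma,\ y\in K),
\end{equation}
where $\nu$ is the outer unit normal. Every body with a $C^2$ boundary is curved.
Indeed, at a point farthest from the origin all principal curvatures are positive and
the tangent plane meets $K$ nowhere else, so a small neighbourhood of that point serves
as $\Gamma$.

\begin{theorem}\label{thm:lower}
\textup{(a)} Let $K$ be curved and $s>0$. There is $c_K>0$ such that
$R^*(K,n)\ge c_K\,n^{\frac{D+s}{D+2s}}$ for all large $n$, even if
$g_1=\dots=g_n$ is required.

\textup{(b)} Let $K=B_d$, $s=2$ and $k<d$. The same bound holds if instead every $r_t$
is required to be $C^2$ and to satisfy \eqref{eq:alpha} with $\alpha=c_kd^{-3}$, where
$c_k>0$ depends only on $k$.
\end{theorem}

In particular, for $k\le d-2$ the adversarial version of the problem of \cite{TSG} has
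minimax regret
\[
\tilde\Theta\big(n^{\frac{d+k+2}{d+k+6}}\big),
\]
with or without this conditioning assumption.

\section{Analysis}\label{sec:analysis}
We first construct the sampling densities and describe the layers. We then prove
Proposition \ref{prop:detect} and deduce the theorems.

\subsection{Sampling densities}
For $x$ in the interior of $K$, let $M(x)=\{e:x\pm e\in K\}\subset B_d$ be the
Macbeath region \cite{Mac}, centred at the origin. Let $\|\cdot\|_x$ be the norm with
unit ball $M(x)$. Put
\[
S_A=\{e:|Ae|\le h\},\qquad \rho_A(x)=\frac1{\vol(M(x)\cap S_A)} .
\]
Our aim is to sample with density at least $c\,h^D\rho_A$ on the relevant part of $K$,
without knowing $A$. The first lemma lets other matrices stand in for $A$.

\begin{lemma}\label{lem:typical}
Let $A'$ be a random matrix with orthonormal rows and finitely many outcomes. One of
its outcomes $A$ satisfies $\rho_A(x)\le C\,\E\rho_{A'}(x)$ for all interior points
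$x$ of $K$.
\end{lemma}

For $b\ge1$, we say that $\zeta\in\R^d$ \emph{$b$-exposes} an interior point $x$ if
\begin{equation}\label{eq:expose}
\|y-x\|_x\le b+\ip{\zeta}{y-x}\qquad(y\in K).
\end{equation}
Informally, tilting the uniform measure on $K$ by $\exp(-\ip{\zeta}{y})$ concentrates
it near $x+M(x)$. Taking $y=x\pm e$ in \eqref{eq:expose} gives
\begin{equation}\label{eq:thin}
|\ip{\zeta}{e}|\le b\qquad(e\in M(x)).
\end{equation}
For a function $U$, let $\mathsf p[U]$ be the probability density on $K$ proportional
to $\exp(-U)$. Define
\begin{align*}
\mu_0&=\sum_{\delta}\int_{|z|\le b+2}
\mathsf p\Big[\frac{|\cdot-z|^2}{\delta}\Big]\,dz,\\
\mu_A&=\int_{|u|\le b+2}\int_{|z|\le b+2}
\mathsf p\Big[\frac{|A\cdot-u|^2}{h^2}+\frac{|\cdot-z|^2}{h}\Big]\,
\frac{dz\,du}{h+\dist(u,\partial(AK))},
\end{align*}
where $z\in\R^d$, $u\in\R^k$, and $\delta$ runs over the powers of two in $[h/2,1]$.

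\begin{lemma}\label{lem:density}
With constants that may also depend on $b$, both $\mu_0$ and $\mu_A$ have total mass
at most $C\Lambda$. Moreover, suppose that $\zeta$ $b$-exposes $x$.
\begin{enumerate}
\item[(a)] Let $\delta\in[h,1]$ and $|\zeta|\le b/\delta$. If some unit vector
$a\in\row A$ satisfies $|\ip ae|\le b\delta$ on $M(x)$, then
$\mu_0(x)\ge c\,h^D\rho_A(x)$.
\item[(b)] If $\zeta=A^Tw+v$ with $|w|\le b/h^2$ and $|v|\le b/h$, and
$\dist(Ax,\partial(AK))\le bh$, then $\mu_A(x)\ge c\,h^D\rho_A(x)$.
\end{enumerate}
\end{lemma}

The density $\mu_0$ is a smoothed form of the nearest point projection used in
\cite{Dud,BI}. Weighing a Macbeath region against its polar, as the proof does, is an
idea from polytope approximation \cite{AFM}.

\subsection{Layers of a slab}
Fix $A$, a point $x^*\in K$ and a vector $\xi\in\row A$ with $\ip{\xi}{y-x^*}\ge0$ on
$K$. For $\Delta>0$ define the \emph{layer}
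\[
T_\Delta=\{y\in K:\ |A(y-x^*)|\le h,\ \ip{\xi}{y-x^*}\le\Delta\}.
\]
It is a convex body. Let $\bar x_\Delta$ be its centroid, and put
\[
V_\Delta=(T_\Delta-\bar x_\Delta)\cap(\bar x_\Delta-T_\Delta),\qquad
Y_\Delta=\bar x_\Delta+\tfrac12V_\Delta .
\]
We call $Y_\Delta$ the \emph{core} of the layer.

\begin{lemma}\label{lem:layer}
The following hold with constants that depend only on $d$.
\begin{enumerate}
\item[(a)] If $x\in T_\Delta$, then $|\ip\xi e|\le\Delta$ on $M(x)$, and
$M(x)\cap S_A\subset4dV_\Delta$.
\item[(b)] The point $\bar x_\Delta$ is $C$-exposed by a vector $C_1\xi/\Delta+v$
with $v\in\row A$ and $|v|\le C_1/h$.
\item[(c)] Let $x\in Y_\Delta\cup Y_{\Delta/2}$. If $\zeta$ $b'$-exposes
$\bar x_\Delta$, then $(8d+1)\zeta$ $Cb'$-exposes $x$. Also, for every $A'$ with
orthonormal rows,
$\dist(A'x,\partial(A'K))\asymp\dist(A'\bar x_\Delta,\partial(A'K))$.
\end{enumerate}
\end{lemma}

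Lemmas \ref{lem:typical}--\ref{lem:layer} are proved in the appendix.

\subsection{Analysis of the detection step}\label{sec:detect}
We prove Proposition \ref{prop:detect} for $s\le2$. The case of the ball with $s>2$ is
in Appendix \ref{app:ball}.

\begin{proof}
Say that $x$ is \emph{bad} for an outcome $F$ if $|F(x)-W(x)|>\eps_0W(x)$, and
\emph{good} otherwise. Put
\[
\pi=\mu_0+\E\mu_{A'},
\]
where $A'$ is the matrix of the random reward. The total mass of $\pi$ is at most
$C\Lambda$. Call an outcome \emph{clean} if its bad set has $\pi$-mass at most
$\beta h^D$. The constants are chosen in the following order: $\eps_0<\frac14$ small,
$b$ large, $c_1$ small, and finally $\beta$ small. If the proposition fails with a
sufficiently small $c$, then by Fubini's theorem and Markov's inequality an outcome is
clean with probability at least $\frac12$. We show that this is impossible.

Apply Lemma \ref{lem:typical} conditionally on cleanness. It gives a clean outcome
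$F$, with matrix $A$, such that
\begin{equation}\label{eq:dominate}
\rho_A\le C\,\E[\rho_{A'}\mathbf 1_{\text{clean}}].
\end{equation}
Let $x^*$ minimize $F$ on $K$, and let $\xi$ be the slope of $F$ at $x^*$. Then
$\ip\xi{y-x^*}\ge0$ on $K$. This is first order optimality if $s>1$, and is trivial if
$s\le1$. So the layers are defined, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:Fsmall}
F\le\ell+\Delta+h^s\quad\text{on }T_\Delta .
\end{equation}
We claim that for every $\Delta=2^j\ell/4$ with $j\ge0$,
\begin{equation}\label{eq:claim}
\pi(x)\ge c_1h^D\rho_A(x)\qquad(x\in Y_\Delta).
\end{equation}
By Lemma \ref{lem:layer}(a), $\rho_A\ge c/\vol Y_\Delta$ on $Y_\Delta$. Hence, for
small $\beta$, the claim at level $\Delta$ implies that
\begin{equation}\label{eq:fraction}
\text{for each clean outcome, at most a fraction $2^{-d-2}$ of $Y_\Delta$ is bad.}
\end{equation}
For $\Delta=\ell/4$, however, \eqref{eq:Fsmall} gives $F\le\frac32\ell\le\frac34W$ on
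$Y_\Delta$, so all of $Y_\Delta$ is bad for $F$. It therefore suffices to prove
\eqref{eq:claim}, which we do by downward induction on $\Delta$.

\medskip\noindent\textbf{Thick layers.}
Let $\Delta\ge|\xi|h$ and $x\in Y_\Delta$. By Lemma \ref{lem:layer}(b) and (c), $x$ is
$C$-exposed by some $\zeta\in\row A$ with $|\zeta|\le C/h$. If $|\zeta|\le1$, apply
Lemma \ref{lem:density}(a) with $\delta=1$ and any $a$. Otherwise apply it with
$\delta=\max\{h,1/|\zeta|\}$ and $a=\zeta/|\zeta|$, as \eqref{eq:thin} permits. In both
cases we obtain \eqref{eq:claim}.

\medskip\noindent\textbf{Comparing two outcomes.}
Now assume \eqref{eq:claim} at a level $\Delta$ with $\ell/2\le\Delta<2|\xi|h$. We
prove it at level $\Delta/2$. Write $\bar x=\bar x_\Delta$ and $V=V_\Delta$, and fix
any clean outcome $F'$, with matrix $A'$.

Let $Q=\frac14(V\cap hB_d)$. The sum of independent uniform points of
$\bar x+\frac14V$ and of $Q$ lies in $Y_\Delta$ and has density at most
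$2^d/\vol Y_\Delta$. By \eqref{eq:fraction}, there is thus a point
$x_0\in\bar x+\frac14V$ such that at least half of $x_0+Q$ is good for both $F$ and
$F'$. At such points $W\le2F\le8\Delta$ by \eqref{eq:Fsmall}, and so
$|F-F'|\le16\eps_0\Delta$.

Let $L$ and $L'$ be the affine approximations \eqref{eq:taylor} of $F$ at $x^*$ and of
$F'$ at $x_0$, and let $\xi'\in\row A'$ be the slope of $L'$. On $x_0+Q$ both have
error at most $h^s\le\eps_0\Delta$. An affine function bounded by $1$ on half of a
convex body is bounded by $C$ on all of it. Therefore $|L-L'|\le C\eps_0\Delta$ on
$x_0+Q$. Lemma \ref{lem:layer}(a) gives $M(\bar x)\cap hB_d\subset16d\,Q$, and we
conclude that
\begin{equation}\label{eq:agree}
F'(x_0)\le C\Delta,\qquad
|\ip{\xi-\xi'}{e}|\le C_2\eps_0\Delta\quad(e\in M(\bar x)\cap hB_d).
\end{equation}
The polar of an intersection is the convex hull of the polars. Hence
$\xi-\xi'=C_2\eps_0\Delta(v_1+v_2)$, where $|\ip{v_1}{e}|\le\|e\|_{\bar x}$ for all
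$e$ and $|v_2|\le1/h$. Insert this into the exposing vector of
Lemma \ref{lem:layer}(b). We choose $\eps_0$ so that $C_1C_2\eps_0\le\frac12$. The term
containing $v_1$ can then be absorbed in the left side of \eqref{eq:expose}. Together
with Lemma \ref{lem:layer}(c), this shows that every $x\in Y_{\Delta/2}$ is $C$-exposed
by a vector
\begin{equation}\label{eq:newzeta}
\zeta'=C_3\xi'/\Delta+v',\qquad|v'|\le C/h .
\end{equation}

\medskip\noindent\textbf{Passing to the next layer.}
Suppose first that $\dist(A'x_0,\partial(A'K))>h$. We can then move from $A'x_0$ by a
distance $h$ against the slope without leaving $A'K$. Since $F'\ge0$ on $K$, we get
$0\le F'(x_0)-h|\xi'|+h^s$. By \eqref{eq:agree}, $|\xi'|\le C\Delta/h$, and so
$|\zeta'|\le C/h$. By Lemma \ref{lem:layer}(a), the unit vector $a=\xi/|\xi|$
satisfies $|\ip ae|\le\Delta/|\xi|<2h$ on $M(x)$. Lemma \ref{lem:density}(a) with
$\delta=h$ now gives $\mu_0\ge c\,h^D\rho_A$ on $Y_{\Delta/2}$. So we are done if this
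case occurs for even one clean outcome.

Otherwise every clean outcome has $\dist(A'x_0,\partial(A'K))\le h$. By
Lemma \ref{lem:layer}(c), $\dist(A'x,\partial(A'K))\le Ch$ for all $x\in Y_{\Delta/2}$.
Moreover $|\xi'|/\Delta\le Ch^{-s}\le Ch^{-2}$. Lemma \ref{lem:density}(b), applied to
$A'$ and \eqref{eq:newzeta}, gives $\mu_{A'}\ge c\,h^D\rho_{A'}$ on $Y_{\Delta/2}$.
Averaging over the clean outcomes and using \eqref{eq:dominate}, we again get
$\pi\ge c\,h^D\rho_A$ on $Y_{\Delta/2}$.

The induction hypothesis was used only through \eqref{eq:fraction}. Hence neither the
required value of $b$ nor the constants $c$ just obtained depend on $c_1$, $\beta$ or
$\Delta$. Taking $c_1$ to be the least of these constants closes the induction.
\end{proof}

\subsection{Bounding the total regret}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $h=(n^{-1}\log^3n)^{1/(D+2s)}$. If $h>\frac12$ the bound is trivial, so assume
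$h\le\frac12$.

\medskip\noindent\textbf{Reduction to a prior.}
Changing every $r_t$ by at most $n^{-2}$ changes the law of the game by at most
$n^{-3/2}$ in total variation, and hence changes the regret of any strategy by $O(1)$.
By H\"older continuity, we may therefore restrict $A$ to a set of $n^C$ matrices and
the $g_t$ to a finite subset of $\G_s$. At a further cost $O(1)$, we may restrict the
comparison point to a set of $n^C$ points of $K$. The adversary now has finitely many
choices, and the regret vectors of randomized strategies form a convex set. By the
minimax theorem, it suffices to bound the expected regret under an arbitrary prior
known to the player.

Let $x^\circ$ be the best comparison point in hindsight, and let $Z=(A,x^\circ)$. Its
entropy is at most $C\log n$. Fix a round $t$ and condition on the history. Put
\[
r_Z=\E[r_t\mid Z],\qquad\bar r=\E r_t,\qquad\bar m=\max_K\bar r,\qquad
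\gamma=\E\big(\max_Kr_Z-\bar m\big)_+ .
\]
Since $Z$ determines $A$ and $\G_s$ is convex, $r_Z$ is admissible. Playing $x$ has
expected regret at most $\gamma+\bar m-\bar r(x)$. The resulting observation is
sub-Gaussian with variance proxy $2$. By the Donsker--Varadhan inequality, its mutual
information with $Z$ is at least
\begin{equation}\label{eq:info}
\tfrac14\,\E\big(r_Z(x)-\bar r(x)\big)^2 .
\end{equation}

\medskip\noindent\textbf{The strategy.}
If $\gamma\le8h^s/\eps_0$, play a maximizer of $\bar r$. Otherwise consider the events
\[
\mathcal E_\ell=\{\ell<\max_Kr_Z-\bar m\le2\ell\},\qquad
\ell=\gamma/2,\ \gamma,\ 2\gamma,\dots
\]
At most $C\Lambda$ of them are nonempty, and together they contribute at least
$\gamma/2$ to the expectation defining $\gamma$. Choose $\ell$ with
$\ell\,\Prob(\mathcal E_\ell)\ge c\gamma/\Lambda$. Apply
Proposition \ref{prop:detect} to the law of $r_Z$ given $\mathcal E_\ell$, with
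$m=\bar m+2\ell$. We obtain a point $x$ with $W(x)\ge2\ell\ge\gamma$ and
\[
\E\big(r_Z(x)-\bar r(x)\big)^2\ge c\,\Prob(\mathcal E_\ell)\,h^DW(x)^2/\Lambda .
\]
Play $x$ with probability $\gamma/W(x)$, and a maximizer of $\bar r$ otherwise. Since
$\bar m-\bar r(x)\le W(x)$, the expected regret is at most $2\gamma$. By
\eqref{eq:info}, the information $I_t$ gained about $Z$ satisfies
\[
I_t\ge c\,\gamma\,W(x)\,\Prob(\mathcal E_\ell)\,h^D/\Lambda
\ge c\,\gamma^2h^D/\Lambda^2 .
\]

\medskip\noindent\textbf{Summing over the rounds.}
In both cases the expected regret of the round is at most
$Ch^s+C\Lambda h^{-D/2}\sqrt{I_t}$. The chain rule gives $\sum_t\E I_t\le C\log n$. By
the Cauchy--Schwarz inequality, the total is at most
\[
Cnh^s+C\Lambda h^{-D/2}\sqrt{n\log n}\le Cnh^s,
\]
which is the stated bound. Restarting on blocks of lengths $2,4,8,\dots$ removes the
need to know $n$, at the price of a constant factor.
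\end{proof}

\begin{remark}\label{rem:lip}
For $s\le1$ there is a simple explicit strategy. The case of thick layers, with
$\xi=0$, shows that every slab centred in $K$ has $\mu_0$-mass at least $c\,h^D$. So
$Ch^{-D}\log^2n$ independent samples from the normalized $\mu_0$ meet the optimal slab
with probability at least $1-1/n$. Running Exp3 \cite{ACFS} on them attains the rate of
Theorem \ref{thm:upper} up to logarithmic factors.
\end{remark}

\subsection{Lower bounds}
\begin{lemma}\label{lem:needle}
Let $(A,x^*)$ be random, with $x^*\in K$. Suppose that
$\Prob(|A(y-x^*)|\le h)\le1/N$ for all $y\in K$, where $N\ge4$. If $n\le Nh^{-2s}$,
then $R^*(K,n)\ge\frac12c_0nh^s$, even for rewards that are constant in time. Here
$c_0>0$ depends only on $k$ and $s$.
\end{lemma}
\begin{proof}
Fix a smooth function $\psi$ supported in $B_k$ with $0\le\psi\le\psi(0)=1$. For a
small $c_0\le\frac12$, the function
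\begin{equation}\label{eq:bump}
g(u)=c_0h^s\,\psi\big((u-Ax^*)/h\big)
\end{equation}
belongs to $\frac12\G_s$. Let $\tau$ be the number of rounds played in the slab. Under
the zero reward, $\E\tau\le n/N$. The relative entropy from the game with zero reward
to the game with reward $g(Ax)$, averaged over $(A,x^*)$, is therefore at most
$\frac12c_0^2h^{2s}n/N\le\frac18$. By Pinsker's inequality, $\E\tau\le n/4+n/4$ in the
second game. Each round outside the slab costs $c_0h^s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In this proof the constants may depend on $K$.

(a) It suffices to verify the hypothesis of Lemma \ref{lem:needle} with
$N=c\,h^{-D}$ and then to take $h=(c/n)^{1/(D+2s)}$. If $D=k$, fix $A$ and choose $x^*$
uniformly in a ball inside $K$.

Otherwise $k<d$. Choose $x^*$ uniformly in $\Gamma$. Let the first row of $A$ be
$\nu(x^*)$, and let the other rows be a uniformly random orthonormal system in
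$\nu(x^*)^\perp$. Fix $y\in K$ and put $t=|y-x^*|$. For $y$ to lie in the slab we need
$\ip{\nu(x^*)}{x^*-y}\le h$, and then $t\le\sqrt{2\varrho h}$ by \eqref{eq:curved}. If
also $t\ge2h$, the tangential part of $y-x^*$ has length at least $t/2$. The other rows
map it into $hB_{k-1}$ with probability at most $C(h/t)^{k-1}$. The part of
$\partial K$ within distance $t$ of $y$ has area at most $Ct^{d-1}$. Summing over
dyadic $t\in[h,C\sqrt h]$ gives
\[
\Prob(|A(y-x^*)|\le h)\le C\sum_th^{k-1}t^{d-k}\le Ch^{k-1+(d-k)/2}=Ch^D .
\]

(b) Take $g$ from \eqref{eq:bump}, and put
\[
g_t(u)=g(u)+\tfrac16\cos(|u|^2+\phi_t)\in\G_2,
\]
with independent phases $\phi_t$ uniform in $[0,2\pi]$. Wherever the player plays, the
added term is independent of $(A,x^*)$ and of the past, and has the law of
$\frac16\cos\phi_t$. It is thus mean zero noise which the player could have generated
unaided. So the bound of part (a) holds on average over the phases, and hence for some
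choice of them.

It remains to check \eqref{eq:alpha} for every phase $\phi$. Let $X=|Ax|^2$ with $x$
uniform on the sphere. By rotation invariance, the matrix $H^r$ of the added term is
\[
\frac1{9k}\,\E\big[X\sin^2(X+\phi)\big]\,A^TA .
\]
The variable $X$ has the Beta$(\frac k2,\frac{d-k}2)$ law. So $dX$ falls in each of
$[0.1,0.2]$ and $[0.4,0.5]$ with probability bounded below in terms of $k$. On at
least one of these two events, $|\sin(X+\phi)|\ge1/(20d)$. Hence the $k$th singular
value is at least $2c_kd^{-3}$. The gradient of $g$ is $O(h)$, so for large $n$ adding
$g$ leaves it at least $c_kd^{-3}$.
\end{proof}

\subsection{Remarks on tractability}
Some bodies are much easier than curved ones. Let $\ver(K,\eps)$ be the least number of
points of $K$ whose convex hull is within Hausdorff distance $\eps$ of $K$.

\begin{proposition}\label{prop:tract}
Let $s\le2$ and $n\ge2$. The following hold with constants depending only on $k$ and
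$s$.
\begin{enumerate}
\item[(a)] If $\eps\ge0$ and $N=\ver(K,\eps)<\infty$, then
\[
R^*(K,n)\le Cn\eps^{\min\{s,1\}}
+C\big(N^{k+1}\log^2(nN)\big)^{\frac s{k+2s}}\,n^{\frac{k+s}{k+2s}} .
\]
\item[(b)] If $R^*(K,n)<\frac12c_0nh^s$, then $\ver(K,3h)\le4nd\log(3/h)+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The first term pays for moving the optimal point into the convex hull of the $N$
points. By Carath\'eodory's theorem in $\R^k$, it then has the same image under $A$ as
a convex combination $x'$ of $k+1$ of them. Round the weights of $x'$ at random to
neighbouring multiples of $1/q$, preserving their means and their sum. By
\eqref{eq:taylor}, this lowers each expected reward by at most $((k+1)/q)^s$. There are
at most $J=N^{k+1}(q+1)^k$ rounded points. Clip the observations at
$\pm(1+2\sqrt{\log n})$, which changes their means by $O(1/n)$. Exp3 \cite{ACFS} then
has regret $O(\sqrt{nJ\log J\log n})$ against the best rounded point. Optimizing the
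integer $q$ gives the bound.

(b) Take an $h$-net of the unit sphere with at most $(3/h)^d$ elements. For each
element $a$, form a slab from a matrix with first row $a$ and a maximizer $x^*$ of
$\ip a\cdot$ on $K$. By Lemma \ref{lem:needle} with $N=4n$, for every subfamily of
these slabs some point of $K$ lies in more than a $1/(4n)$ fraction of them. A greedy
choice of at most $4nd\log(3/h)+1$ points therefore meets all the slabs. The support
function of their convex hull is within $h$ of that of $K$ on the net, and within $3h$
on the whole sphere.
\end{proof}

Fix $k$ and $s\le2$. For a family of bodies, average regret $\eps$ is thus attainable
in $\mathrm{poly}(d,1/\eps)$ rounds if and only if
$\ver(K,\eps)\le\mathrm{poly}(d,1/\eps)$. Every polytope has effective dimension $k$.
On the simplex and on the $\ell_1$ ball, the factor in front of the rate is also
polynomial in $d$.

\section{Concluding Remarks}\label{sec:conc}
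We have determined, up to logarithmic factors, the minimax regret for adversarial
rewards of $k$ unknown linear parameters. For $s\le2$ the Euclidean ball is as hard as
any convex body, and its effective dimension is $\max\{k,\frac{d+k}2-1\}$. Since
Theorem \ref{thm:lower}(a) uses a fixed reward, the same rate governs the stochastic
problem once \eqref{eq:alpha} is dropped. That assumption removes $d$ from the exponent
for stochastic rewards \cite{TSG}, but imposing it round by round does not help against
an adversary.

\subsection*{Future work}
For $s>1$ our strategy comes from the minimax theorem, and an explicit one like that of
Remark \ref{rem:lip} would be valuable. We have not tracked the dependence of the
constant on $d$, and we do not know whether the logarithmic factor is needed. Finally,
Section \ref{sec:detect} uses $s\le2$ both for the affine approximations and for the
bound $|\xi'|/\Delta\le Ch^{-2}$. We have not determined the worst case over convex
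bodies when $s>2$.

\appendix
\section{Proofs}
We use two classical facts. A convex body $T$ with centroid $\bar x$ satisfies
$T-\bar x\subset d(\bar x-T)$. By John's theorem,
$EB_d\subset M(x)\subset\sqrt d\,EB_d$ for some positive definite matrix $E=E(x)$. We
denote its eigenvalues by $1\ge\lambda_1\ge\dots\ge\lambda_d$. Up to constant
dilations, $M(x)\cap S_A$ is the unit ball of the quadratic form
$E^{-2}+h^{-2}A^TA$. Hence
\begin{equation}\label{eq:rho}
\rho_A(x)\asymp\frac{\det(I+h^{-2}AE^2A^T)^{1/2}}{\lambda_1\cdots\lambda_d}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:typical}}
\begin{proof}
By the Cauchy--Binet formula, the determinant in \eqref{eq:rho} is the sum of the
squares of all minors of $AE/h$, including the empty one. So
$\rho_A(x)\asymp\sum_j|q_{x,j}(A)|$, where each $q_{x,j}$ is a polynomial of degree at
most $k$ in the entries of $A$. Regard all such polynomials as functions on the
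outcomes of $A'$, with the norm $\E|q(A')|$. They form a space of dimension $N\le C$.
As in \cite{DDHKM}, take an Auerbach basis $\varphi_1,\dots,\varphi_N$. Its elements
have norm one, and each coefficient of any $q$ is bounded by the norm of $q$. Thus
\[
|q(A)|\le\E|q(A')|\,\sum_i|\varphi_i(A)|
\]
for every $q$ and every outcome $A$. The last sum has mean $N$, so it is at most $N$
for some outcome.
\end{proof}

\subsection{Proof of Lemma \ref{lem:density}}
\begin{proof}
The bound on the mass of $\mu_0$ is clear. For $\mu_A$ it follows because the
$t$-neighbourhood of $\partial(AK)$ has volume at most $Ct$ when $t\le b+3$.

Let $U(x+e)=U(x)+\ip{\nabla U(x)}e+q(e)$ with $q$ a positive definite quadratic form.
Put $\tilde M=M(x)\cap\{q\le1\}$, and let $\tilde M^\circ$ be its polar. We claim that
\begin{equation}\label{eq:gibbs}
\nabla U(x)\in t\zeta+\tfrac12\tilde M^\circ\ \text{ for some }t\in[1,2]
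\quad\Longrightarrow\quad\mathsf p[U](x)\ge\frac c{\vol\tilde M}.
\end{equation}
Indeed, if $x+e\in K$, then $t\ip\zeta e\ge\|e\|_x-2b$ and $q(e)\ge\sqrt{q(e)}-1$.
Hence $U(x+e)-U(x)\ge\frac12\|e\|_{\tilde M}-2b-1$. The integral of
$\exp(-\frac12\|e\|_{\tilde M})$ over $\R^d$ is $2^dd!\vol\tilde M$, which proves
\eqref{eq:gibbs}.

(a) Round $\delta$ down to a power of two. For $U=|\cdot-z|^2/\delta$ we have
$\nabla U(x)=2(x-z)/\delta$. So \eqref{eq:gibbs} applies to all $z$ in
$x-\frac\delta2\zeta+(\frac\delta4\tilde M^\circ\cap B_d)$, and these points satisfy
$|z|\le b+2$. The body $\tilde M$ is comparable to an ellipsoid with semi-axes
$\tilde\lambda_i=\min\{\lambda_i,\sqrt\delta\}$. Therefore
\[
\mu_0(x)\ge c\prod_{i=1}^d\frac{\min\{1,\delta/\tilde\lambda_i\}}{\tilde\lambda_i}
=c\prod_{i=1}^d\frac{\kappa_i}{\lambda_i},\qquad
\kappa_i=\min\big\{1,\max\{\lambda_i,\delta/\lambda_i\}\big\}.
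\]
The $i$th singular value of $AE$ is at most $\lambda_i$. Since $|Ea|\le C\delta$, both
the $k$th singular value of $AE$ and $\lambda_d$ are at most $C\delta$. By
\eqref{eq:rho},
\[
\rho_A(x)\le\frac{C}{\lambda_1\cdots\lambda_d}\cdot\frac\delta h
\prod_{i<k}\frac{h+\lambda_i}h .
\]
Now use $\kappa_i\ge c(h+\lambda_i)$ for $i<k$, $\kappa_i\ge\sqrt\delta$ for
$k\le i<d$, and $\kappa_d\ge c$. We obtain
\[
\mu_0(x)/\rho_A(x)\ge c\,h^k\delta^{(d-k)/2-1}\ge c\,h^D .
\]
The last step uses $\delta\ge h/2$ if $d-k\ge2$, and $\delta\le1$ otherwise.

(b) For the function $U$ in the definition of $\mu_A$ we have
$\tilde M\subset M(x)\cap S_A\cap\sqrt hB_d$. In particular
$1/\vol\tilde M\ge\rho_A(x)$. Take
\[
u=Ax-\tfrac12th^2w+u_1,\qquad z=x-\tfrac12thv+z_1,
\]
where $t\in[1,2]$, $|u_1|\le h/12$, $|Az_1|\le1/12$ and
$|(I-A^TA)z_1|\le\sqrt h/12$. Then $|u|,|z|\le b+2$, and
\[
\nabla U(x)-t\zeta=-2A^Tu_1/h^2-2z_1/h\in\tfrac12\tilde M^\circ .
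\]
So \eqref{eq:gibbs} applies. The points $u$ fill a neighbourhood of a segment, of
volume at least $c\,h^{k-1}(h+h^2|w|)$. On this set
$h+\dist(u,\partial(AK))\le C(h+h^2|w|)$. For each $u$, the points $z$ fill a set of
volume at least $c\,h^{(d-k)/2}$. Hence
$\mu_A(x)\ge c\,h^{k-1+(d-k)/2}\rho_A(x)\ge c\,h^D\rho_A(x)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:layer}}
\begin{proof}
Write $T,V,\bar x$ for $T_\Delta,V_\Delta,\bar x_\Delta$. We have $T-\bar x\subset dV$
and $V\subset M(\bar x)$.

(a) If $e\in M(x)$, then $\ip\xi{x\pm e-x^*}\ge0$, so $|\ip\xi e|\le\Delta$. If also
$e\in S_A$, then the midpoint $y$ of $x^*$ and $x+e$ lies in $T$. Hence
$e=2y-x^*-x\in4dV$.

(b) Let $P=K-\bar x$, let $p$ be the centroid of the polar $P^\circ$, and put
$\zeta_0=-(d+1)p$. For $q\in P^\circ$ we have $p+(p-q)/d\in P^\circ$. So for $e\in P$,
\[
0\le\max_{q\in P^\circ}\ip q{-e}\le d+\ip{\zeta_0}e .
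\]
The maximum is the gauge of $-e$ with respect to $P$, and the gauge of $e$ is at most
one. Thus $\zeta_0$ $(d+1)$-exposes $\bar x$. By \eqref{eq:thin},
$|\ip{\zeta_0}e|\le C_1:=2d(d+1)$ for $e\in T-T$.

For $y\in K$ put $N(y)=1+|A(y-x^*)|/h+\ip\xi{y-x^*}/\Delta$. Then
$x^*+(y-x^*)/N(y)\in T$, and therefore
\[
\ip{\zeta_0}{y-x^*}\le C_1N(y)=C_1+\max_v\,\ip{C_1\xi/\Delta+v}{y-x^*},
\]
where $v$ ranges over the vectors in $\row A$ with $|v|\le C_1/h$. By the minimax
theorem for bi-affine functions on compact convex sets, a single $v$ works for all
$y\in K$. Put $\zeta=C_1\xi/\Delta+v$. Both $\ip{\zeta_0}{\bar x-x^*}$ and
$\ip\zeta{\bar x-x^*}$ are at most $2C_1$ in absolute value. Hence
$\ip{\zeta_0}{y-\bar x}\le C+\ip\zeta{y-\bar x}$ on $K$, and $\zeta$ $C$-exposes
$\bar x$.

(c) Let $x\in Y_{\Delta'}$ with $\Delta'\in\{\Delta,\Delta/2\}$. Then
$\frac12V_{\Delta'}\subset M(x)$. Since $T_{\Delta'}\supset\frac12(x^*+T)$, we have
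$x-\bar x\in T-T\subset4dV_{\Delta'}$. So $\|x-\bar x\|_x\le8d$, and also
$\|x-\bar x\|_{\bar x}\le d$. It follows that each of $x,\bar x$ is a convex
combination of the other, with weight $1/(8d+1)$, and of a point of $K$. This gives the
statement about distances, and it gives $M(\bar x)\subset(8d+1)M(x)$. Finally, for
$y\in K$, \eqref{eq:expose} and \eqref{eq:thin} yield
\[
\|y-x\|_x\le(8d+1)\big(\|y-\bar x\|_{\bar x}+d\big)
\le(8d+1)\big(b'+db'+d+\ip\zeta{y-x}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:detect} for the ball}\label{app:ball}
\begin{proof}
Let $K=B_d$ and let $s>0$ be arbitrary. Put $q=\lceil s\rceil$ and $b=16+2q$. Bad
points are defined as in Section \ref{sec:detect}.

\medskip\noindent\textbf{Local tests.}
For $y\in2B_d$ let $B_y=B_d\cap(y+bhB_d)$. On $B_y$ the function $F-W$ is within
$Ch^s\le C\eps_0W$ of a polynomial of degree less than $s$. The functions $p/W$, with
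$p$ such a polynomial, form a space of dimension at most $C$. Choose evaluation points
$z_i\in B_y$ for this space with maximal determinant, that is, a barycentric spanner
\cite{AK}. By Cramer's rule, $\sup_{B_y}|p|/W\le\sum_i|p(z_i)|/W(z_i)$. So if no $z_i$
is bad for $F$, then
\begin{equation}\label{eq:local}
|F-W|\le C_4\eps_0W\quad\text{on all of }B_y .
\end{equation}
Say that $y$ is \emph{flagged} for $F$ if \eqref{eq:local} fails. We take $\eps_0$
small, and in particular $C_4\eps_0<\frac12$.

Write $P_A=I-A^TA$, and define on $2B_d$ the density
\[
\pi(y)=\frac1{h+|1-|y||}
+\frac{\mathbf 1\{|1-|y||\le2h\}}h\,\E\,(h+|P_{A'}y|)^{k-d}.
\]
The set where $|1-|y||\le2h$ and $|P_{A'}y|\le t$ has volume at most $Cht^{d-k}$, so
$\pi$ has mass at most $C\Lambda$. Call an outcome clean if its flagged set has
$\pi$-mass at most $\beta h^D$, where $\beta$ is a small constant. The points $z_i$ do
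not depend on $F$. Hence, if the proposition fails for a sufficiently small $c$, an
outcome is clean with probability at least $\frac12$. Fix a clean outcome $F$, with
matrix $A$ and a minimizer $x^*\in\row A$. Put $\delta=1-|x^*|$.

\medskip\noindent\textbf{The case $\delta\ge h$.}
Let $|A(y-x^*)|\le h$ and $|P_Ay|^2\le\delta$. Then $x^*+P_Ay\in B_y$, and at this
point $F\le\ell\le W/2$. So all such $y$ are flagged. They satisfy
$|1-|y||\le2\delta$, and so their mass is at least
$c\,h^k\delta^{(d-k)/2-1}\ge c\,h^D$. This contradicts cleanness.

\medskip\noindent\textbf{The case $\delta<h$.}
Among the clean outcomes choose $F'$, with matrix $A'$, to maximize
$\theta=|P_{A'}x^*|$. Put $\bar\theta=\max\{\theta,h\}$ and
\[
Y=\{y:\ |A(y-x^*)|\le h,\ |P_Ay|^2\le h\bar\theta\}.
\]
On $Y$ we have $|1-|y||\le2h$, and $|P_{A''}y|\le3\bar\theta$ for the matrix $A''$ of
every clean outcome. Therefore
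\[
\pi(Y)\ge c\,\frac{h^k(h\bar\theta)^{(d-k)/2}}{h\,\bar\theta^{\,d-k}}\ge c\,h^D .
\]
So some $y\in Y$ is flagged for neither $F$ nor $F'$. If $\theta\le bh$, then
$x^*\in B_y$, and \eqref{eq:local} contradicts $F(x^*)\le\ell$. Otherwise put
\[
e=-hP_{A'}x^*/\theta,\qquad x_i=x^*+P_Ay+ie\quad(1\le i\le q).
\]
Since $2\sqrt{h\theta}+qh\le\theta$, we have
\[
|x_i|^2\le1+h\theta-2ih\theta+2ih\sqrt{h\theta}+i^2h^2\le1,
\]
and hence $x_i\in B_y$. Because $A'e=0$, the values $F'(x_i)$ are all equal. Applying
\eqref{eq:local} to both outcomes gives $|F(x_i)-W(x_1)|\le C\eps_0W(x_1)$. On the other
hand, $Ax_i=Ax^*+iAe$, and the $q$th difference of a polynomial of degree less than $s$
vanishes. So
\[
F(x^*)\ge\sum_{i=1}^q(-1)^{i-1}\binom qiF(x_i)-Ch^s
\ge(1-C\eps_0)W(x_1)>\ell
\]
for small $\eps_0$. This contradiction completes the proof.
\end{proof}
\end{document}
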